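# A Hierarchy of Non-Additive Priors for Online Learning from Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief function theory has recently been proposed as a foundation for learning from expert advice: the learner holds a mass function on the experts and revises it by Dempster's rule. We ask whether such a learner, given the best prior, can learn whatever is learnable online, and if not, which representation of uncertainty can. We study binary prediction from a fixed prior on the set of experts, under two costs. The first counts the rounds of a noise-free sequence in which the lower probability of the true label is below a fixed threshold. The second is the regret of a learner that samples its prediction from the current evidence and pays a fixed positive price for abstaining. We construct classes of $N$ experts, of Littlestone dimension at most 5, on which every belief-function prior has $\Omega(\log N)$ such rounds, and regret $\Omega(\sqrt{T\log N})$ for $T\ge\ln^3N$. The uniform probability matches both bounds. Both extend to 3-monotone capacities, the first for thresholds close to 1. Under the first cost 2-monotone capacities are strictly stronger, but they too fail: on one countable class of dimension at most 6, all of them have linear regret. Credal priors, in contrast, succeed on every class of finite dimension $d\ge1$, with $O(d)$ such rounds and regret $O(\sqrt{dT\log T})$.

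## 1 Introduction

In *learning from expert advice* (LEA), a learner predicts a sequence of labels and is compared with the best member of a class $\mathcal H$ of experts. With $N$ experts, Halving makes at most $\log_2N$ mistakes on noise-free data, and Weighted Majority has regret $O(\sqrt{T\log N})$ over $T$ rounds [15, 16]. The true difficulty of a class, however, is its Littlestone dimension $d$, which can stay constant as $N$ grows. The optimal mistake bound is $d$ and the optimal regret is of order $\sqrt{dT}$ [2, 4, 15].

Campagner, Arredondo, Ciucci and Cabitza [6] proposed *belief function theory* [18] as a foundation for LEA. They derived Halving and Weighted Majority from Dempster's rule, and introduced evidential versions of both that may abstain. Their bound for Evidential Halving grows with $\log N$. Their bound for Evidential Weighted Majority is free of $N$, but linear in $T$. They left open the problems of proving lower bounds for the evidential approach, comparing it with other representations of uncertainty, and treating infinite classes.

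These problems share one question: is there a prior from which Dempster's rule reaches the Littlestone dimension? The candidates form the standard chain of imprecise probability [9, 19]:

$$\text{probabilities}\subset\text{belief functions}\subset\dots\subset\text{3-monotone}\subset\text{2-monotone}\subset\text{credal sets}.$$

Learning with such models has been studied in the batch setting [7], but we know of no online lower bound that holds for all non-additive priors of a given type.

In this article we show that only the last member of the chain suffices. We consider priors on $\mathcal H$ itself, as in [6], that exclude no expert. A round of a noise-free sequence is *doubtful* if the true label has lower probability below $\beta$. Regret refers to the sampling rule of Evidential Weighted Majority. The table gives the cost of the best prior and learning rate, in the worst case over classes with at most $N$ experts and dimension at most 6. The threshold $\beta\in[0.999,1)$ and the positive abstention cost are fixed.

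| Prior | Doubtful rounds | Regret, for $T\ge\ln^3N$ |
|---|---|---|
| Probability, belief function, or $k$-monotone with $k\ge3$ | $\Theta(\log N)$ | $\Theta(\sqrt{T\log N})$ |
| 2-monotone | $\Omega(\log\log N)$ | $\Omega(\sqrt{T\log\log N})$ |
| Credal | $O(1)$ | $O(\sqrt{T\log T})$ |

The restriction on $\beta$ is used only for finite $k\ge3$. The other entries hold for every fixed $\beta\in(0,1)$.

We also give a countable class of dimension at most 6 on which every 2-monotone prior has linear regret. Finally, we show that probabilities, belief functions, 2-monotone capacities and credal sets form a strict hierarchy: each keeps the number of doubtful rounds bounded on some classes where its predecessor cannot.

## 2 Background

Let $\mathcal H$ be a class of functions from a set $X$ to $\{0,1\}$. It is finite unless we say otherwise. We identify an instance $x\in X$ with the set of experts that predict 1 on it. For a sequence of examples $(x_t,y_t)$, let $C_t$ be the set of experts that are correct in round $t$. The *version space* in round $t$ is $\bigcap_{i<t}C_i$. We write $L^*$ for the number of mistakes of the best expert, and call the sequence *realizable* if $L^*=0$.

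The *Littlestone dimension* $\mathrm{Ldim}(V)$ of $V\subseteq\mathcal H$ equals the least mistake bound of a deterministic learner on sequences realizable by $V$. If it is finite, then for each $x$ one of $V\cap x$ and $V\setminus x$ is empty or has smaller dimension [15].

A *prior* is a monotone, subadditive function $\nu:2^{\mathcal H}\to[0,1]$ with $\nu(\emptyset)=0$, $\nu(\mathcal H)=1$ and $\nu(\{h\})>0$ for all $h$. The last condition makes conditioning well defined on realizable sequences. The *upper probability* of $A$ is $\nu(A)$, and its *lower probability* is $1-\nu(\mathcal H\setminus A)$. Write

$$\nu(h\mid R)=\nu(R\cup\{h\})-\nu(R),\qquad o(h,h'\mid R)=\nu(h\mid R)-\nu(h\mid R\cup\{h'\}).$$

As is customary, we name priors after their lower probabilities [9, 19]. A prior is:

- *credal* if it is the supremum of a set of probability measures;
- *2-monotone* if $\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B)$, so that $\nu(h\mid R)$ is nonincreasing in $R$;
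- *3-monotone* if, in addition, $o(h,h'\mid R)$ is nonincreasing in $R$;
- a *belief-function prior* if $\nu(A)=\sum_{\Gamma\cap A\ne\emptyset}m(\Gamma)$ for a mass function $m$, that is, a distribution on the nonempty subsets of $\mathcal H$.

Belief functions, and all $k$-monotone capacities with $k\ge3$, are 3-monotone. The *pignistic probability* of $A$ under $m$ is $\sum_\Gamma m(\Gamma)|\Gamma\cap A|/|\Gamma|$.

**Algorithm 1** Evidential learning from a prior $\nu$, with learning rate $\eta\in(0,\infty]$

> Set $s=e^{-\eta}$ and $w_1=\nu$. For $t=1,2,\dots$:
> 1. Receive $x_t$. Put $Z_t=w_t(\mathcal H)$ and $\nu_t=w_t/Z_t$.
> 2. Predict 1 with probability $1-\nu_t(\mathcal H\setminus x_t)$, predict 0 with probability $1-\nu_t(x_t)$, and abstain otherwise.
> 3. Receive $y_t$, and set $w_{t+1}(A)=s\,w_t(A)+(1-s)\,w_t(A\cap C_t)$.

For a belief function, step 3 is Dempster's combination with the mass function that gives $1-s$ to $C_t$ and $s$ to $\mathcal H$. The vacuous prior yields Evidential Weighted Majority [6], and a probability yields Weighted Majority. With $\eta=\infty$, step 3 is Dempster's conditioning, as applied to general capacities in [11]. On a credal set it conditions each member and weights it by its relative likelihood [12].

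Unrolling the update gives

$$w_t(A)=\mathbb E\,\nu\Big(A\cap\bigcap_{i\in I}C_i\Big),\tag{1}$$

where $I$ selects each earlier round independently with probability $1-s$. In particular $w_t$ is subadditive, so step 2 is well defined.

Let $u_t=\nu_t(\mathcal H\setminus C_t)$ be the upper probability of the wrong label. The learner errs with probability $b_t=1-\nu_t(C_t)$ and abstains with probability $a_t=u_t-b_t$. Moreover,

$$Z_{t+1}=Z_t\big(1-(1-s)b_t\big).\tag{2}$$

We use two costs.

- For $\eta=\infty$ and $\beta\in(0,1)$, a round is *doubtful* if $1-u_t<\beta$. Let $D_\beta(\nu)$ be the supremum of the number of doubtful rounds over realizable sequences.
- For $\eta<\infty$ and an abstention cost $\alpha\in(0,1]$, the expected loss in round $t$ is $b_t+\alpha a_t$. It lies between $\max(b_t,\alpha u_t)$ and $u_t$. The *regret* $R_T(\nu,\eta)$ is the supremum of the total expected loss minus $L^*$ over all sequences of length $T$.

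For $\beta>1/2$, doubtful rounds are the mistakes and abstentions of the learner that announces a label only when its lower probability reaches $\beta$. Hence $D_\beta(\nu)\ge\mathrm{Ldim}(\mathcal H)$ in that range.

**Example 2.1.** Let the instances be the singletons $\{h\}$. The vacuous prior has $D_\beta=N-1$, since it gives lower probability 0 to the true label whenever an expert is eliminated. The uniform prior has $D_\beta\le1+1/(1-\beta)$. The failure of one prior therefore says little about the calculus to which it belongs.

On every finite class, the uniform prior has $D_\beta\le\ln N/\ln(1/\beta)$ and, with a suitable $\eta$, regret $O(\sqrt{T\log N})$ [16].

## 3 Methods

We first show that credal priors always suffice. We then develop a tool for lower bounds, apply it to two constructions, and finally separate the lower levels of the hierarchy.

### 3.1 Credal Priors Reach the Littlestone Dimension

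**Theorem 3.1.** *Let $\mathcal H$, finite or infinite, have Littlestone dimension $d<\infty$. For every $\beta\in(0,1)$, some credal prior satisfies*

$$D_\beta(\nu)\le\frac{2(d+1)}{1-\beta}\ln\frac{12}{1-\beta}.$$

*For every $T$, some credal prior and learning rate satisfy $R_T(\nu,\eta)\le2\sqrt{\Delta T}+\Delta+3$, where $\Delta=(d+1)\ln(2T)$.*

*Proof.* Fix $\epsilon\in(0,1]$. Consider a finite binary tree with instances at its inner nodes. Each expert follows its own predictions to a leaf. Choose at most one expert at each leaf, and give it weight $(1+\epsilon)^{-\text{depth}}$. Let $\mathcal M$ be the set of all measures obtained in this way, and put $\Phi(V)=\sup_{\mu\in\mathcal M}\mu(V)$.

The trivial tree gives $\Phi(V)\ge1$ for $V\ne\emptyset$. Joining two trees below a root $x$ gives

$$\Phi(V\cap x)+\Phi(V\setminus x)\le(1+\epsilon)\Phi(V).$$

Induction on the height of the tree gives $\mu(V)\le\epsilon^{-\mathrm{Ldim}(V)}$. Indeed, one side of the root is empty or has smaller dimension, and $(\epsilon^{-j}+\epsilon^{1-j})/(1+\epsilon)=\epsilon^{-j}$.

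Fix $h_0\in\mathcal H$ and put $\Lambda=(1+\epsilon)\epsilon^{-d-1}\le(2/\epsilon)^{d+1}$. Let $\nu$ be the supremum of the probability measures

$$\big(\mu+(\Lambda-\mu(\mathcal H))\delta_{h_0}\big)/\Lambda,\qquad\mu\in\mathcal M.$$

With $\Psi(V)=\Phi(V)+\epsilon^{-d-1}\mathbb 1[h_0\in V]$ we have $\Psi\le\Lambda\nu\le(1+\epsilon)\Psi$. Hence $\nu(\{h\})\ge1/\Lambda$, and

$$\nu(V\cap x)+\nu(V\setminus x)\le(1+3\epsilon)\nu(V).$$

By (1), it follows that $a_t\le3\epsilon$ in every round.

For the first claim take $\epsilon=(1-\beta)/6$. On a realizable sequence $Z_t\ge1/\Lambda$, so (2) gives $\sum b_t\le\ln\Lambda$. Each doubtful round has $b_t>(1-\beta)/2$, which proves the bound.

For the second claim take $\epsilon=1/T$. By (1), $Z_{T+1}\ge s^{L^*}/\Lambda$, so $(1-s)\sum b_t\le\eta L^*+\Delta$. Since $1/(1-s)\le1+1/\eta$,

$$\sum_tu_t\le L^*+\eta T+(1+1/\eta)\Delta+3.$$

Take $\eta=\sqrt{\Delta/T}$. □

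Rates of this order are known for unrestricted learners [4, 15], and extremal quantities over trees are a familiar tool [10]. Theorem 3.1 shows that a fixed prior and Dempster's rule attain them.

### 3.2 Cascades

A *cascade* of length $M=k^2$ is a sequence of disjoint nonempty sets of experts $B_0,\dots,B_M$, called *blocks*. Put $W_i=B_0\cup\dots\cup B_i$. The *instances of the cascade* are its blocks, its *support* $W=W_M$, and its $k$ *windows* $G_j=W_{jk}\setminus W_{(j-1)k}$.

Our hard classes are given by finite families of cascades, and $X$ consists of their instances. To bound their dimension, consider the learner that predicts 1 only when all consistent experts do. It errs only on distinct instances that contain the target, and each cascade has at most three of these. Therefore:

$(\ast)$ *By its fourth mistake, this learner has confined the version space to the intersection of the supports of two different cascades.*

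An index $i\ge1$ is *$c$-heavy* for $\nu$ if $\nu(B_i)\ge c\,\nu(W_i)$. A family of cascades *$c$-traps* $\nu$ if each index is $c$-heavy in at least half of the cascades.

**Lemma 3.1.** *Let $0<c\le1$. Suppose that a family of cascades of length $M$, whose instances belong to $X$, $c$-traps $\nu$. Then $D_\beta(\nu)\ge M/2$ for $\beta>1-c$. Moreover, for an absolute constant $c_0>0$ and every $\eta\in(0,\infty)$:*

1. *$R_T(\nu,\eta)\ge c_0c\alpha T$ if $120\le T\le\sqrt M$;*
2. *$R_T(\nu,\eta)\ge c_0c\alpha\sqrt{MT}$ if $M\ge120$ and $T\ge M^3$.*

*The class $\mathcal H$ may be infinite.*

*Proof.* For any set of indices, some cascade has at least half of them heavy. Take a cascade with at least $M/2$ heavy indices, and present

$$(W,1),\ (B_M,0),\ (B_{M-1},0),\ \dots,\ (B_1,0).\tag{3}$$

The experts in $B_0$ realize this sequence. With $\eta=\infty$, the round of $B_i$ has $u_t=\nu(B_i)/\nu(W_i)$. This proves the first claim. Below, a short sequence is padded to length $T$ by repeating its last example.

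*Large learning rates.* Repeat the instance $B_0$, and let $A_y$ be the set of experts that predict $y$ on it. After $k_0$ zeros and $k_1$ ones, (1) gives

$$w_t(A_y)=s^{k_{1-y}}\nu(A_y),\qquad a_tZ_t=s^{k_0+k_1}\big(\nu(A_0)+\nu(A_1)-1\big).$$

As $Z_t\ge w_t(A_y)$ for both $y$, we get $a_t\le s^{\max(k_0,k_1)}\le s^{(t-1)/2}$. Thus $\sum a_t\le1+2/\eta$.

Always present a label $y$ that minimizes $w_t(A_y)$, and put $\lambda_t=|\ln(w_t(A_0)/w_t(A_1))|$. Then $u_t\ge1/(1+e^{-\lambda_t})\ge1/2$ and $\lambda_{t+1}=|\lambda_t-\eta|$. One of any two consecutive rounds has $\lambda_t\ge\eta/2$, and hence $u_t\ge1/2+\min(\eta,1)/9$. Since $L^*\le T/2$, for $T\ge10$ we obtain

$$R_T(\nu,\eta)\ge\min(\eta,1)\,T/20-1-2/\eta.$$

This proves claim 1 when $\eta\ge1$, and claim 2 when $\eta\ge\sqrt{M/T}$. The remaining cases use realizable sequences, so it suffices to bound $\sum u_t$ from below.

*Claim 1, for $\eta<1$.* Take a cascade with at least $M/2$ heavy indices, and put $q=s^{\lfloor T/2\rfloor}$. If some window has $\nu(G)\le q/2$, repeat $(G,1)$. In the first $\lfloor T/2\rfloor$ rounds, $w_t(\mathcal H\setminus G)\ge q/2\ge w_t(G)$, so $u_t\ge1/2$.

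Otherwise $\nu(W_k)\ge q/2\ge e^{-k}$. The ratios $\nu(W_{jk})/\nu(W_{(j-1)k})$, for $2\le j\le k$, then have product at most $e^k$. At least $k/3$ windows contain $k/4$ or more heavy indices, and at least $k/4$ of these windows have $j\ge2$. One of them, say $G$, has ratio at most $e^4$. Its heavy blocks satisfy $\nu(B_i)\ge ce^{-4}\nu(G)$.

Present $(G,1)$ for $\lfloor T/2\rfloor$ rounds, after which $Z_t\le\nu(G)+q\le3\nu(G)$. Then present $\lfloor T/4\rfloor$ different heavy blocks of $G$ with label 0. When $B_i$ is presented, $w_t(B_i)=\nu(B_i)$, so $u_t\ge ce^{-4}/3$.

*Claim 2, for $\eta<\sqrt{M/T}$.* If $\eta T<8$, repeat $B_0$ with a label that minimizes $\nu(A_y)$. Every round then has $u_t\ge e^{-8}/2$.

Otherwise put $n=\min(M,\lfloor\sqrt{\eta T/8}\rfloor)\ge1$. Since $T\ge M^3$, we have $n/\eta\ge\sqrt{MT/32}$. Take a cascade in which at least half of the $n$ largest indices are heavy. Present the first $n+1$ examples of (3), each $r=\lceil3n/\eta\rceil$ times in a row. This takes at most $8n^2/\eta\le T$ rounds.

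By convexity, $-\ln(1-(1-s)b)\le\eta b$ for $b\in[0,1]$. So if $Z_{T+1}\le e^{-n}$, then (2) gives $\sum b_t\ge n/\eta$.

If instead $Z_t>e^{-n}$ throughout, consider the rounds of a heavy block $B_i$. By (1), $Z_t\le\nu(W_i)+ne^{-3n}$, and therefore $Z_t\le2\nu(W_i)$. After $j$ repetitions $w_t(B_i)=s^j\nu(B_i)$, so $u_t\ge cs^j/2$. Summing over $j<r$ gives at least $c/(4\eta)$ for each heavy block. The total is at least $cn/(8\eta)$. □

### 3.3 Belief Functions and 3-Monotone Capacities

**Theorem 3.2.** *Let $K\ge256$ be a power of two and let $M\ge1$ be a square. There is a class with $N=K^{2M}$ experts and Littlestone dimension at most 5, given by a family of cascades of length $M$, with the following properties.*

1. *For every belief-function prior, with $\eta=\infty$, some realizable sequence of length $M+1$ has at least $M/2$ rounds in which the true label has pignistic probability at most $1536/\sqrt{K-1}$.*
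2. *The family $(1/521)$-traps every 3-monotone prior.*

*Proof.* Let $\mathbb F$ be the field with $Q=K^M$ elements, and let $\mathcal H=\mathbb F^2$. Partition $\mathbb F$ into sets $F_0,\dots,F_M$ with $|F_0\cup\dots\cup F_i|=K^i$. Each polynomial $p(z)=p_0+p_1z+p_2z^2+p_3z^3$ with $p_3\ne0$ defines a cascade with blocks

$$B_i=\{(z,p(z)):p_2+p_3z\in F_i\}.$$

Two supports share at most three experts, and on three experts Halving errs at most once. By $(\ast)$, the dimension is at most 5.

Fix $i\ge1$, draw $p$ uniformly, and write $B=B_i$ and $U=W_{i-1}$. Put $\pi=|F_i|/Q^2$ and $\gamma=1/(K-1)$. For $z\ne z'$, the pair $(p_2+p_3z,\ p_2+p_3z')$ is uniform among pairs of distinct elements. Given $p_2$ and $p_3$, the values $p(z)$ and $p(z')$ are independent and uniform. Hence, for $h\ne h'$,

$$\Pr(h\in B)=\pi,\qquad\Pr(h,h'\in B)\le\pi^2,\qquad\Pr(h\in U)=\gamma\pi.$$

Thus, for every fixed $A$, the variable $|A\cap B|$ has mean $\pi|A|$ and variance at most $\pi|A|$.

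*Discarding exceptional experts.* The values of $\nu$ may span many orders of magnitude, so we compare them with a quantile. Let $\tau>0$ be the least number for which the event $\mathcal G=\{\nu(B)\le\tau\}$ has probability at least $1/4$, and put $g=\Pr(\mathcal G)$. Define

$$E=\{h:\Pr(\mathcal G\mid h\in B)<g/2\}.$$

By the Cauchy–Schwarz inequality,

$$g\pi|E|/2\le\mathbb E\big[(\pi|E|-|E\cap B|)\mathbb 1_{\mathcal G}\big]\le\sqrt{g\pi|E|}.$$

So $\pi|E|\le16$, and $U$ meets $E$ with probability at most $16\gamma\le1/8$. Therefore

$$\Pr\big(\nu(B)\ge\tau\text{ and }U\cap E=\emptyset\big)\ge5/8.\tag{4}$$

*Claim 1.* Let $m$ be the prior mass function. For each focal set $\Gamma$, put

$$\mu_\Gamma=\pi|\Gamma\setminus E|,\qquad X_\Gamma=|(\Gamma\setminus E)\cap B|,\qquad Y_\Gamma=|(\Gamma\setminus E)\cap U|.$$

We have $\mathbb E[X_\Gamma\mathbb 1_{\mathcal G}]\ge g\mu_\Gamma/2$ and $\mathbb EX_\Gamma^2\le\mu_\Gamma+\mu_\Gamma^2$. By Cauchy–Schwarz again,

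$$\tau g\ge\mathbb E[\nu(B)\mathbb 1_{\mathcal G}]\ge\sum_\Gamma m(\Gamma)\Pr(\mathcal G,\ X_\Gamma>0)\ge\frac{g^2}4\sum_\Gamma m(\Gamma)\frac{\mu_\Gamma}{1+\mu_\Gamma}.$$

The last sum is therefore at most $16\tau$.

Let $\psi_\Gamma=Y_\Gamma/(X_\Gamma+Y_\Gamma)$, with $0/0=0$. Since $\psi_\Gamma\le Y_\Gamma$, we have $\mathbb E\psi_\Gamma\le\gamma\mu_\Gamma$. Chebyshev's inequality, applied to the event $X_\Gamma<\mu_\Gamma/2$, also gives $\mathbb E\psi_\Gamma\le4/\mu_\Gamma+2\gamma$. Using the first bound when $\mu_\Gamma\le\gamma^{-1/2}$ and the second otherwise,

$$\mathbb E\psi_\Gamma\le12\sqrt\gamma\,\frac{\mu_\Gamma}{1+\mu_\Gamma}.$$

By Markov's inequality, $\sum_\Gamma m(\Gamma)\psi_\Gamma\le1536\sqrt\gamma\,\tau$ with probability at least $7/8$. With probability at least $1/2$, the event in (4) holds as well. In that case the pignistic probability of $U$, after conditioning on $W_i$, is

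$$\frac1{\nu(W_i)}\sum_{\Gamma\cap W_i\ne\emptyset}m(\Gamma)\frac{|\Gamma\cap U|}{|\Gamma\cap W_i|}\le1536\sqrt\gamma.$$

Some cascade has this property for at least $M/2$ indices, and its sequence (3) proves the claim.

*Claim 2.* Give each expert outside $E$ an independent exponential clock of rate 1, independent of $p$. Let $R_\rho$ be the set of experts whose clocks have rung by time $\rho$, and put $f(\rho)=\mathbb E\,\nu(R_\rho)$. Then $f(0)=0$ and

$$f'(\rho)=\sum_{h\notin E}\mathbb E\,\nu(h\mid R_\rho),\qquad-f''(\rho)=\sum_{h,h'\notin E}\mathbb E\,o(h,h'\mid R_\rho).$$

All terms are nonnegative, so $0\le\rho f'(\rho)\le f(\rho)$. Adding the elements of a set $S$ one at a time, 3-monotonicity gives

$$\nu(h\mid S)\ge\nu(h\mid R\cup S)\ge\nu(h\mid R)-\sum_{h'\in S}o(h,h'\mid R).\tag{5}$$

Fix $\rho=4\pi/g$. Order $B\setminus E$ by independent uniform times $\theta_h\in[0,1]$, and write $\nu(B\setminus E)$ as the sum of the successive increments. Bound the increment of $h$ by (5), taking for $S$ its predecessors and for $R$ the set $R_{\rho\theta_h}$. Multiply by $\mathbb 1_{\mathcal G}$, drop this factor from the subtracted terms, and take expectations:

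$$\tau g\ge\frac{g\pi}2\int_0^1f'(\rho\theta)\,d\theta+\pi^2\int_0^1\theta f''(\rho\theta)\,d\theta\ge\Big(\frac{g\pi}{2\rho}-\frac{\pi^2}{\rho^2}\Big)f(\rho)=\frac{g^2}{16}f(\rho).$$

Hence $f(\rho)\le64\tau$. Also $\nu(U\setminus E)\le\nu(R_\rho)+\sum_{h\in U\setminus E}\nu(h\mid R_\rho)$, so

$$\mathbb E\,\nu(U\setminus E)\le f(\rho)+\gamma\pi f'(\rho)\le(1+\gamma/4)f(\rho)\le65\tau.$$

By Markov's inequality and (4), with probability at least $1/2$ we have $\nu(U)\le520\tau\le520\,\nu(B)$. Subadditivity then gives $\nu(W_i)\le521\,\nu(B_i)$. □

The comparison with an independent random set follows the correlation-gap method [1, 5]. Inequality (5) is what lets us use it when only pairwise probabilities are controlled.

Lower probability never exceeds pignistic probability. So for any fixed $\beta\in(0,1)$, claim 1 with a large $K$ gives $D_\beta=\Omega(\log N)$ for all belief-function priors. It also shows that Evidential Halving [6], which thresholds the pignistic probability, errs or abstains $\Omega(\log N)$ times from any prior. Claim 2 and Lemma 3.1 give the other lower bounds in the first row of the table.

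### 3.4 2-Monotone Capacities

A different obstruction is needed at order 2. Under a 2-monotone prior, most members of a large set add almost nothing to the value of the rest. We build each block from large sets with one point removed, arranged so that the removed points make up all the earlier blocks. The use of lines with one exceptional point is inspired by the coloured pseudospace of Hrushovski and Srour in model theory (see [17]).

**Theorem 3.3.** *Let $K\ge4$ be a power of two and let $M\ge1$ be a square. There is a class with $N\le K^{2^{M+2}}$ experts and Littlestone dimension at most 6, given by a family of cascades of length $M$ that $(1-2/K)$-traps every 2-monotone prior.*

*Proof.* We work in a sufficiently large vector space over $\mathbb F_2$, starting from $B_0=W_0=\{0\}$. At level $i\ge1$, choose for each $v\in W_{i-1}$ a subspace $S_{i,v}$ with $K|W_{i-1}|$ elements, so that the sum of all chosen subspaces is direct. Call $\ell_{i,v}=v+S_{i,v}$ a *line*, and put

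$$W_i=\bigcup_{v\in W_{i-1}}\ell_{i,v},\qquad B_i=W_i\setminus W_{i-1}.$$

Then $|W_i|=K|W_{i-1}|^2$, so $W=W_M$ has $K^{2^M-1}$ elements. Distinct lines share at most one point, and $\ell_{i,v}\setminus\{v\}\subseteq B_i$.

*Translates of $W$.* We claim the following.

$(\ast\ast)$ *For $z\ne0$, either $z\in S_{i,v}$ and $W\cap(W+z)=\ell_{i,v}$ for some $i,v$, or $|W\cap(W+z)|\le2$.*

An element of $B_i$ is determined by its nonzero component at level $i$, and has no component at higher levels. So if $z=u+u'$ with $u,u'\in W$, the highest level $i$ at which $z$ has a nonzero component is the larger of the block indices of $u$ and $u'$.

Fix a subspace $S_{i,v}$ in which $z$ has a component $\sigma\ne0$. In every representation $z=u+u'$, one summand, say $u$, lies in $\ell_{i,v}\setminus\{v\}$. If $z\in S_{i,v}$, then $u'$ lies on the same line. Otherwise $u'$ is off that line and has no component in $S_{i,v}$, which forces $u=v+\sigma$. This proves $(\ast\ast)$.

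*The class.* Let $\mathcal H$ be a vector space over $\mathbb F_2$ with $N=|W|^4$ elements. Fewer than $N$ nonzero vectors are sums of four elements of $W$. A random linear map into $\mathcal H$ sends each of them to zero with probability $1/N$, so some map sends none of them to zero. That map is injective on $W$ and preserves $(\ast\ast)$. We identify $W$ with its image. The cascades are the translates $(a+B_0,\dots,a+B_M)$, for $a\in\mathcal H$.

By $(\ast)$ and $(\ast\ast)$, four mistakes confine the version space to two experts or to a line $\ell$ of some translate. By $(\ast\ast)$ again, each translate either has $\ell$ as one of its lines or meets $\ell$ in at most two points. Every instance is therefore constant on all but at most two points of $\ell$. A learner that predicts this constant is left with at most two experts after a fifth mistake, and then errs at most once more. The dimension is at most 6.

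*The trap.* Let $\nu$ be 2-monotone. For every finite set $\ell$, comparison with a telescoping sum gives

$$\sum_{h\in\ell}\nu(h\mid\ell\setminus\{h\})\le\nu(\ell).$$

Draw $a$ uniformly. Given the set $a+\ell_{i,v}$, the point $a+v$ is uniform in it. Hence

$$\xi_{i,v}=\frac{\nu\big(a+v\mid a+(\ell_{i,v}\setminus\{v\})\big)}{\nu(a+\ell_{i,v})}\qquad\text{satisfies}\qquad\mathbb E\,\xi_{i,v}\le\frac1{K|W_{i-1}|}.$$

By 2-monotonicity,

$$\nu(a+W_i)-\nu(a+B_i)\le\sum_{v\in W_{i-1}}\nu(a+v\mid a+B_i)\le\nu(a+W_i)\sum_{v\in W_{i-1}}\xi_{i,v}.$$

The last sum has mean at most $1/K$, so it is at most $2/K$ with probability at least $1/2$. □

For fixed $K$ we have $M=\Omega(\log\log N)$, and Lemma 3.1 gives the second row of the table. Taking a union of these classes yields a single class on which learning fails altogether.

**Corollary 3.1.** *There is a countable class of Littlestone dimension at most 6 on which every 2-monotone prior has $D_\beta(\nu)=\infty$ for all $\beta\in(0,1)$, and $R_T(\nu,\eta)\ge c_0\alpha T/2$ for all $\eta\in(0,\infty)$ and $T\ge120$. The prior and the learning rate may depend on $T$.*

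*Proof.* Take the disjoint union of the classes of Theorem 3.3 with $K=2^j$ and $M=j^2$, for $j\ge2$. Supports from different components are disjoint, so the proof of the dimension bound is unchanged. The trapping argument did not use the normalization of $\nu$, so it applies in each component. Now apply Lemma 3.1 with $j$ large. □

### 3.5 Strictness of the Hierarchy

Theorems 3.1 and 3.3 separate credal priors from 2-monotone ones. We now prove the other two separations.

**Theorem 3.4.** *Fix $\beta\in(0,1)$. The constants below depend only on $\beta$.*

1. *Let $\mathcal H$ be an $n\times n$ grid whose instances are the rows and the single points. Every probability prior has $D_\beta=\Omega(\log n)$, while some belief-function prior has $D_\beta=O(1)$.*
2. *In the classes of Theorem 3.2, keep only the blocks as instances. Some 2-monotone prior then has $D_\beta=O(1)$. Yet $D_\beta\ge M/2$ for every belief-function prior if $1536/\sqrt{K-1}<\beta$, and for every 3-monotone prior if $\beta\ge0.999$.*

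*Proof.* Put $J=\lceil12/(1-\beta)\rceil$. Both upper bounds use one observation. Consider the nonempty sets $A_j$ removed from the version space in rounds with label 0. Suppose that their values lie within a factor $r$ of each other, and that any $J$ of them satisfy

$$\nu\Big(\bigcup A_j\Big)\ge\frac16\sum\nu(A_j).\tag{6}$$

Then fewer than $J(1+\log_2r)$ of these rounds are doubtful. Otherwise $J$ doubtful rounds would have values in a common interval $[v,2v)$. The version space in the first of them would have value at least $Jv/6\ge2v/(1-\beta)$, so that round would not be doubtful.

In both classes, two distinct positive instances leave at most three experts. Each doubtful round removes an expert, so at most four doubtful rounds have label 1.

*Claim 1, upper bound.* Keep each row with probability $1/J$, and each point of a kept row with probability $1/J$, all independently. Let $m$ be the law of the resulting set, given that it is nonempty. Put $f(V)=\sum_{\text{rows }R}\min(J,|V\cap R|)$. If $V$ meets at most $J$ rows, the unconditioned set meets $V$ with probability between $(1-1/e)^2f(V)/J^2$ and $f(V)/J^2$.

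In each row, all removed sets but at most one are single points. Hence any $J$ removed sets satisfy $\sum f(A_j)\le2f(\bigcup A_j)$. This gives (6), and we may take $r=J$.

*Claim 1, lower bound.* Let $P$ be a probability prior, and fix an integer $L>1+1/\beta$. Suppose that $A_0,\dots,A_k$ are distinct points, or nonempty subsets of distinct rows, with $P(A_{j+1})\ge L\,P(A_j)$. Remove all other experts by point instances, and then remove $A_k,\dots,A_1$ in turn. In each of these $k$ rounds the true label has probability at most $1/(L-1)<\beta$.

Group the experts by $\lfloor\log_LP(\{h\})\rfloor$, and let $q$ be the number of groups. Points from alternate groups give $k\ge q/2-1$. Also, some group has at least $n/q$ points in each of at least $n/q$ rows. Taking $L^{2j}$ of them from the $j$-th such row gives $k=\lfloor\log_{L^2}(n/q)\rfloor$, when $q\le n$. One of the two values is $\Omega(\log n)$.

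*Claim 2, lower bounds.* The supports obtained by varying $p_0$ partition $\mathcal H$. Presenting the blocks of all but one of them with label 0 therefore has the same effect as the example $(W,1)$. The rest of (3) is unchanged.

*Claim 2, upper bound.* We use a variant of the matroids of Balcan and Harvey [3]. Put $\rho(j)=6Jj-3\binom j2$, which is increasing for $0\le j\le2J$. For a set $\mathcal A$ of blocks, define

$$\kappa(V,\mathcal A)=\rho(|\mathcal A|)+\Big|V\setminus\bigcup\mathcal A\Big|,\qquad f(V)=\min\Big\{\rho(J),\ \min_{|\mathcal A|\le J}\kappa(V,\mathcal A)\Big\}.$$

Then $f$ is monotone, $f(\emptyset)=0$, and $f(V)\le\kappa(V,\mathcal A)$ whenever $|\mathcal A|\le2J$. Moreover,

$$\kappa(V\cup V',\mathcal A\cup\mathcal A')+\kappa(V\cap V',\mathcal A\cap\mathcal A')\le\kappa(V,\mathcal A)+\kappa(V',\mathcal A').$$

Indeed, a point counts more on the left only if it lies in a block of $\mathcal A\setminus\mathcal A'$ and in a block of $\mathcal A'\setminus\mathcal A$. There are at most $3|\mathcal A\setminus\mathcal A'||\mathcal A'\setminus\mathcal A|$ such points, and the $\rho$ terms on the left are smaller by exactly this amount.

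It follows that $f(V\cup V')+f(V\cap V')\le f(V)+f(V')$. When $f(V)$ or $f(V')$ equals $\rho(J)$, this is immediate from monotonicity. So $\nu=f/f(\mathcal H)$ is 2-monotone.

A nonempty subset $A$ of a block has $1\le f(A)\le\min(6J,|A|)$, so we may take $r=6J$. Take $J$ removed sets, which lie in distinct blocks. Shrink each to size $\min(6J,|A_j|)$, and let $U$ be the union. Every block contains at most $9J$ points of $U$. Also $\rho(j)\ge9Jj/2$ for $j\le J$, and $|U|\le6J^2$. Hence $f(U)\ge|U|/2$, which gives (6). □

## 4 Discussion and Interpretation

The proofs explain what each step of the hierarchy adds. A probability assigns a group of experts the sum of their weights, so a large group can dominate even when it is easy to learn. A belief function can cap the weight of a group, as it does for the rows of a grid. It cannot do so effectively for groups of many sizes that overlap like pairwise independent samples. The reason is (5): at order 3, what a group loses through redundancy is controlled by its pairs.

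At order 2 this constraint disappears, and overlapping groups can be capped. A capped group, however, leaves almost no additional weight for a missing member. Theorem 3.3 assembles whole version spaces from such members. Credal priors avoid both constraints, because a different measure can witness the value of each version space.

The lower bounds hold regardless of computational cost. They are also not a consequence of having to follow experts in $\mathcal H$, since randomized proper learners exist for all classes of finite Littlestone dimension [8, 13]. Conversely, we make no claim that the prior of Theorem 3.1 can be computed efficiently.

The lower bounds have two limits. First, they concern priors on $\mathcal H$, updated as in Algorithm 1. They do not cover frames enlarged with auxiliary predictors, or other forms of evidence.

Second, they concern the support that the evidence gives to the true label. On finite classes and realizable sequences, a rule that compares the two upper probabilities with unlimited precision can evade them. This follows from the ordinal representation theorems of [14, 20]. Explicitly, let $r(\emptyset)=0$ and $r(A)=N\,\mathrm{Ldim}(A)+|A|$ otherwise. The numbers

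$$m(\mathcal H\setminus C)=\sum_{A\supseteq C}(-1)^{|A\setminus C|}2^{-Nr(A)},\qquad C\ne\mathcal H,$$

are nonnegative, since the term $A=C$ dominates. After normalization they define a belief-function prior with $\nu(A)$ proportional to $1-2^{-Nr(A)}$. Under this prior, choosing the more plausible label is Littlestone's optimal algorithm. But whenever the remaining experts disagree, both labels receive belief at most $2^{-N}$. Belief functions can thus encode an optimal ranking of the labels, while Theorem 3.2 shows that they cannot always give that ranking appreciable support.

## 5 Conclusion

We asked which priors on a set of experts allow Dempster's rule to learn every class of finite Littlestone dimension, when cost is measured by doubtful rounds or by the regret of the sampling rule. Credal priors do, and 2-monotone priors do not. Belief functions improve on probabilities for some classes, but in the worst case they gain only a constant factor over the uniform prior, already in dimension 5.

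Three questions remain. 1) For 2-monotone priors in bounded dimension, the worst-case number of doubtful rounds lies between $\Omega(\log\log N)$ and $O(\log N)$, and we have not determined its order. 2) We do not know whether successive orders $k\ge3$ differ on individual classes. 3) It would be useful to know for which classes a good credal prior can be updated in polynomial time.
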